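# A small-gain proof of the linear convergence of GT-SAGA

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns GT-SAGA, the method of Xin, Li, Kar, and Khan for minimizing a smooth, strongly convex finite sum whose terms are spread over a network. We give a short, self-contained proof of its linear convergence under the original assumptions, which allow non-convex components, non-symmetric weights, and unequal local batches. The proof measures whole trajectories in one exponentially weighted mean-square norm. Three elementary estimates then bound the error by a fraction of itself whenever it exceeds a constant set by the initial conditions. The argument covers the original step-size range and rate, and it removes the data-imbalance factor from the complexity.**

***Index Terms*—Decentralized optimization, gradient tracking, variance reduction, small-gain analysis.**

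## I. Introduction

When training data is held by many devices, each device can afford only a few gradient evaluations per iteration and can talk only to its neighbors. Variance reduction, as in **SAGA** [4], addresses the first restriction by correcting each sampled gradient with a table of earlier ones. Gradient tracking [5], [6] addresses the second by maintaining at every node an estimate of the network-wide gradient.

**GT-SAGA** [1] uses both techniques. The main theorem of [1] states that it reaches accuracy $\epsilon$ after

$$\mathcal O\left(\max\left\{M,\ \frac Mm\frac{\kappa^2}{(1-\lambda^2)^2}\right\}\ln\frac1\epsilon\right)\tag{1}$$

component gradient evaluations per node. Here $m$ and $M$ are the smallest and largest local batch sizes, $\kappa$ is the condition number, and $\lambda$ is the mixing rate of the network. The proof rests on four coupled one-step inequalities, whose derivation is left to [2] and takes thirteen lemmas in the preliminary version [3]. A positive test vector is then constructed to bound the spectral radius of the resulting $4\times4$ matrix.

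In this paper, we prove the theorem by bounding entire sequences. This simplifies the analysis in three places. The gradient tables are handled by a conservation identity, since a point can leave a table only after entering it. The increments of the gradient estimator, which are the most laborious part of [3], are never estimated. Finally, our three estimates follow one from another, so there is no coupled system to solve and no Lyapunov function to tune.

Related analyses include those of **Push-SAGA** [7] and **PMGT-VR** [8], which also rely on linear systems of inequalities. Huang et al. [9] treat a variant of **GT-SAGA** with a four-term Lyapunov function. They improve $\kappa^2$ to $\kappa$, but assume equal batches, strongly convex local costs, and a cocoercivity-type condition on the components, so their result does not contain that of [1]. Zhu, Heath, and Mitra [10] give a short analysis of centralized **SAGA**.

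The closest precedent for our method is the small-gain proof of Nedić, Olshevsky, and Shi [6] for deterministic gradient tracking, which uses an exponentially weighted supremum norm. Sums of squared errors are used in [5], and exponential weighting is classical in feedback theory [11]. We also borrow the splitting of the estimator from [4] and a known change of the tracking variable, found for example in [12]. Our contribution is to combine these tools with the table identity in a norm where each estimate takes a few lines.

Section II states the problem, and Section III recalls the algorithm and gives the theorem. Section IV contains the complete proof, and Section V offers closing comments.

## II. Problem Formulation

Each of $n$ nodes holds $m_i$ differentiable functions $f_{i,j}:\mathbb R^p\to\mathbb R$, and the common goal is

$$\text{P1:}\qquad\min_{\mathbf x\in\mathbb R^p}F(\mathbf x)\triangleq\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}.$$

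Node $i$ gives weight $w_{ir}$ to node $r$, with $w_{ir}=0$ when there is no link. Let $W=\{w_{ir}\}$ and $J\triangleq\frac1n\mathbf 1\mathbf 1^\top$. The hypotheses are those of [1].

**Assumption 1.** *$W$ is doubly stochastic, and its second-largest singular value $\lambda=\|W-J\|_2$ is less than $1$.*

In [1], $W$ is taken to be primitive and doubly stochastic with $\lambda\in[0,1)$. Stating $\lambda<1$ explicitly loses nothing, since the step-size range of [1] is empty when $\lambda=1$.

**Assumption 2.** *$F$ is strongly convex with modulus $\mu>0$.*

**Assumption 3.** *Every $\nabla f_{i,j}$ is Lipschitz with constant $L$.*

We write $\mathbf x^*$ for the minimizer of $F$, and set $\kappa\triangleq L/\mu\ge1$, $m\triangleq\min_im_i$, and $M\triangleq\max_im_i$.

## III. GT-SAGA: Algorithm and Main Results

### A. GT-SAGA

Node $i$ keeps an estimate $\mathbf x_i^k$, a tracker $\mathbf y_i^k$, and a table of gradients $\nabla f_{i,j}(\mathbf z_{i,j}^k)$, $1\le j\le m_i$.

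> **Algorithm 1** (**GT-SAGA** [1], node $i$). Fix $\mathbf x_i^0\in\mathbb R^p$ and set $\mathbf z_{i,j}^0=\mathbf x_i^0$ for all $j$. For $k=0,1,2,\dots$:
>
> 1. Draw $s=s_i^k$ uniformly from $\{1,\dots,m_i\}$, independently of all other draws.
> 2. Set $\mathbf g_i^k=\nabla f_{i,s}(\mathbf x_i^k)-\nabla f_{i,s}(\mathbf z_{i,s}^k)+\frac1{m_i}\sum_{j}\nabla f_{i,j}(\mathbf z_{i,j}^k)$.
> 3. Set $\mathbf z_{i,s}^{k+1}=\mathbf x_i^k$, and $\mathbf z_{i,j}^{k+1}=\mathbf z_{i,j}^k$ for $j\ne s$.
> 4. Set $\mathbf y_i^k=\sum_rw_{ir}\mathbf y_r^{k-1}+\mathbf g_i^k-\mathbf g_i^{k-1}$ if $k\ge1$, and $\mathbf y_i^0=\mathbf g_i^0$.
> 5. Set $\mathbf x_i^{k+1}=\sum_rw_{ir}\mathbf x_r^k-\alpha\mathbf y_i^k$.

The draw at $k=0$ only makes the notation uniform. Whatever its outcome, $\mathbf g_i^0=\nabla f_i(\mathbf x_i^0)$ and the table is unchanged, which is the initialization of [1].

### B. Main results

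**Theorem 1.** *Under Assumptions 1–3, take any step-size*

$$0<\alpha\le\frac{(1-\lambda)^2}{40L\kappa},\qquad\text{and let}\qquad\gamma\triangleq\min\left\{\mu\alpha,\frac1{2M}\right\}.\tag{2}$$

*Then the iterates of **GT-SAGA** satisfy*

$$\sum_{k=0}^\infty(1-\gamma)^{-k}\sum_{i=1}^n\mathbb E\|\mathbf x_i^k-\mathbf x^*\|^2\le C,\tag{3}$$

*where*

$$C\triangleq\max\left\{\frac9\gamma\sum_{i=1}^n\|\mathbf x_i^0-\mathbf x^*\|^2,\ \frac1{L^2}\sum_{i=1}^n\|\nabla f_i(\mathbf x^*)\|^2\right\}.$$

*In particular, $\sum_i\mathbb E\|\mathbf x_i^k-\mathbf x^*\|^2\le C(1-\gamma)^k$, which is at most $\epsilon$ once $k\ge\gamma^{-1}\ln(C/\epsilon)$.*

Three consequences are worth recording before the proof.

(i) *Theorem 1 contains the main theorem of [1], including its numerical constants.* The proof in [1] gives the rate $1-\mu\alpha/4$ for

$$0<\alpha\le\overline\alpha=\min\left\{\frac1{5\mu M},\ \frac m{320M}\frac{(1-\lambda^2)^2}{L\kappa}\right\}.$$

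Since $(1-\lambda^2)^2\le4(1-\lambda)^2$, every such $\alpha$ satisfies (2) with $\gamma=\mu\alpha$, so we obtain the rate $1-\mu\alpha$. At $\alpha=\overline\alpha$,

$$\gamma^{-1}=\max\left\{5M,\ \frac{320M}{m}\frac{\kappa^2}{(1-\lambda^2)^2}\right\}.$$

A node evaluates at most $M$ gradients to fill its table and one per iteration afterwards, so (1) follows. As in [1] and [2, Theorem 1], the $\mathcal O$-notation omits the $\epsilon$-independent factor inside the logarithm. That factor is unspecified there and equals $C$ here.

(ii) *The factor $M/m$ is unnecessary.* The range (2) does not involve the batch sizes, and its largest step-size gives $\gamma^{-1}=\max\{2M,\,40\kappa^2/(1-\lambda)^2\}$.

(iii) *Almost sure convergence is included.* A non-negative series with finite expectation converges almost surely. Hence (3) gives $\|\mathbf x_i^k-\mathbf x^*\|^2=o((1-\gamma)^k)$ with probability one; compare [2, Corollary 1].

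## IV. Convergence Analysis

Since $W\mathbf 1=\mathbf 1$, the algorithm commutes with translations, and we may assume $\mathbf x^*=\mathbf 0$. Let $\mathbf x^k,\mathbf y^k,\mathbf g^k$ be the $n\times p$ matrices whose rows are the local variables, and let $\nabla\mathbf f(\mathbf x^k)$ have rows $\nabla f_i(\mathbf x_i^k)$. Let $\mathbf z^k$ have as rows all the table points $\mathbf z_{i,j}^k$. We use the Frobenius norm and inner product. The symbol $\mathbb E_k$ denotes expectation given the draws before iteration $k$, which determine $\mathbf x^k$ and $\mathbf z^k$.

The matrices $J$ and $P\triangleq I-J$ are complementary orthogonal projections. Assumption 1 gives $JW=J$ and $PW=(W-J)P$, so $\|PW\mathbf u\|\le\lambda\|P\mathbf u\|$. Optimality of $\mathbf x^*$ gives $J\nabla\mathbf f(\mathbf 0)=\mathbf 0$. In terms of the centered estimator $\mathbf h^k\triangleq\mathbf g^k-\nabla\mathbf f(\mathbf 0)$, the algorithm reads

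$$\mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf y^k,\tag{4}$$

$$\mathbf y^{k+1}-\mathbf h^{k+1}=W\mathbf y^k-\mathbf h^k,\qquad\mathbf y^0-\mathbf h^0=\nabla\mathbf f(\mathbf 0).\tag{5}$$

Fix a horizon $K\ge0$ and put $\theta\triangleq\sqrt{1-\gamma}$. For a random sequence $\mathbf u=(\mathbf u^k)_{k\ge0}$, define

$$\|\mathbf u\|_K^2\triangleq\sum_{k=0}^K\theta^{-2k}\,\mathbb E\|\mathbf u^k\|^2.$$

This is an $L^2$ norm of $(\mathbf u^0,\dots,\mathbf u^K)$, so the triangle and Cauchy–Schwarz inequalities apply. It is finite for every sequence below, because each term takes finitely many values.

Our goal is $\|\mathbf x\|_K^2\le C$. Let $R\triangleq\max\{\|\mathbf x\|_K,\sqrt C\}$, so that

$$\|\mathbf x\|_K\le R,\qquad\|\mathbf x^0\|\le\tfrac13\sqrt\gamma\,R,\qquad\|\nabla\mathbf f(\mathbf 0)\|\le LR.\tag{6}$$

The next proposition bounds, in turn, the estimator, the disagreement, and the network average.

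**Proposition 1.** *Under the hypotheses of Theorem 1,*

$$\text{(a)}\ \ \|\mathbf h\|_K\le3LR,\qquad\text{(b)}\ \ \|P\mathbf x\|_K\le\frac R{4\kappa},\qquad\text{(c)}\ \ \|J\mathbf x\|_K^2\le\frac78R^2.$$

Recursions are turned into norm bounds by shifting the index.

**Lemma 1.** *Let $\mathbf u^0$ be deterministic and let $\mathbf u^+\triangleq(\mathbf u^{k+1})_{k\ge0}$. Then*

$$\theta^2\|\mathbf u\|_K^2\le\|\mathbf u^0\|^2+\|\mathbf u^+\|_K^2,\qquad\text{and hence}\qquad\theta\|\mathbf u\|_K\le\|\mathbf u^0\|+\|\mathbf u^+\|_K.$$

*Proof.* We have $\theta^2\|\mathbf u\|_K^2=\theta^2\|\mathbf u^0\|^2+\sum_{k=0}^{K-1}\theta^{-2k}\,\mathbb E\|\mathbf u^{k+1}\|^2$ and $\theta\le1$. □

### A. Proof of Proposition 1

*(a) The estimator.* Let $\widehat{\mathbf x}^k$ have rows $\widehat{\mathbf x}_i^k\triangleq\mathbf z^k_{i,s_i^k}$, the points that leave the tables at iteration $k$. They are replaced by the rows of $\mathbf x^k$, so

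$$\|\mathbf z^{k+1}\|^2=\|\mathbf z^k\|^2+\|\mathbf x^k\|^2-\|\widehat{\mathbf x}^k\|^2.$$

Lemma 1 applied to $\mathbf z$, with $1-\theta^2=\gamma$, therefore gives

$$\|\widehat{\mathbf x}\|_K^2\le\|\mathbf z^0\|^2+\|\mathbf x\|_K^2+\gamma\|\mathbf z\|_K^2.\tag{7}$$

By (6) and $\gamma M\le\frac12$, we have $\|\mathbf z^0\|^2\le M\|\mathbf x^0\|^2\le R^2$. Each table entry is drawn with probability at least $1/M$, so $\|\mathbf z^k\|^2\le M\,\mathbb E_k\|\widehat{\mathbf x}^k\|^2$. The right side of (7) is thus at most $2R^2+\frac12\|\widehat{\mathbf x}\|_K^2$, and $\|\widehat{\mathbf x}\|_K\le2R$.

Now set

$$\mathbf a_i^k\triangleq\nabla f_{i,s_i^k}(\mathbf x_i^k)-\nabla f_{i,s_i^k}(\mathbf 0),\qquad\mathbf b_i^k\triangleq\nabla f_{i,s_i^k}(\widehat{\mathbf x}_i^k)-\nabla f_{i,s_i^k}(\mathbf 0).$$

Step 2 of the algorithm says that $\mathbf h^k=\mathbf a^k-(\mathbf b^k-\mathbb E_k\mathbf b^k)$. Subtracting a conditional mean does not increase a second moment, so Assumption 3 yields

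$$\|\mathbf h\|_K\le\|\mathbf a\|_K+\|\mathbf b\|_K\le L\|\mathbf x\|_K+L\|\widehat{\mathbf x}\|_K\le3LR.$$

*(b) The disagreement.* Put $\sigma\triangleq\theta-\lambda$. By (2), $1-\theta\le\gamma\le\mu\alpha\le(1-\lambda)/40$. Hence $\sigma\ge\frac{39}{40}(1-\lambda)>0$, and

$$\sigma^2\ge\tfrac9{10}(1-\lambda)^2\ge36\,\alpha L\kappa\ge36\,\gamma\kappa^2.\tag{8}$$

Multiply (4) and (5) by $P$ and apply Lemma 1:

$$\theta\|P\mathbf x\|_K\le\|\mathbf x^0\|+\lambda\|P\mathbf x\|_K+\alpha\|P\mathbf y\|_K,\tag{9}$$

$$\theta\|P(\mathbf y-\mathbf h)\|_K\le\|\nabla\mathbf f(\mathbf 0)\|+\lambda\|P\mathbf y\|_K+\|\mathbf h\|_K.\tag{10}$$

The left side of (10) is at least $\theta\|P\mathbf y\|_K-\|\mathbf h\|_K$. By (6) and (a), it follows that $\sigma\|P\mathbf y\|_K\le LR+2\|\mathbf h\|_K\le7LR$. Inserting this in (9) and using (6) and (8), we get

$$\|P\mathbf x\|_K\le\frac{\sqrt\gamma\,R}{3\sigma}+\frac{7\alpha LR}{\sigma^2}\le\frac R{18\kappa}+\frac{7R}{36\kappa}=\frac R{4\kappa}.$$

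*(c) The average.* By (5), $J(\mathbf y^k-\mathbf h^k)$ is constant in $k$ and equals $J\nabla\mathbf f(\mathbf 0)=\mathbf 0$. So (4) gives

$$J\mathbf x^{k+1}=J\mathbf x^k-\alpha J\mathbf h^k.\tag{11}$$

Let $\overline{\mathbf x}^k$ be the common row of $J\mathbf x^k$. We have $J\mathbf h^k=J\mathbf g^k$ and $\mathbb E_k\mathbf g^k=\nabla\mathbf f(\mathbf x^k)$, so Assumptions 2 and 3 give

$$\begin{aligned}\mathbb E_k\langle J\mathbf x^k,J\mathbf h^k\rangle&=n\langle\overline{\mathbf x}^k,\nabla F(\overline{\mathbf x}^k)\rangle+\langle J\mathbf x^k,\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(J\mathbf x^k)\rangle\\&\ge\mu\|J\mathbf x^k\|^2-L\|J\mathbf x^k\|\,\|P\mathbf x^k\|.\end{aligned}$$

Take squared norms and expectations in (11), sum with the weights $\theta^{-2k}$, and use Cauchy–Schwarz:

$$\|J\mathbf x^+\|_K^2\le(1-2\mu\alpha)\|J\mathbf x\|_K^2+2\alpha L\|J\mathbf x\|_K\|P\mathbf x\|_K+\alpha^2\|\mathbf h\|_K^2.$$

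By Lemma 1 and $\gamma\le\mu\alpha$, the left side is at least $(1-\mu\alpha)\|J\mathbf x\|_K^2-\|\mathbf x^0\|^2$. Rearranging and dividing by $\mu\alpha$, we obtain

$$\|J\mathbf x\|_K^2\le\frac{\|\mathbf x^0\|^2}{\mu\alpha}+2\kappa\|J\mathbf x\|_K\|P\mathbf x\|_K+\frac\alpha\mu\|\mathbf h\|_K^2\le\left(\frac19+\frac12+\frac9{40}\right)R^2\le\frac78R^2.$$

The second inequality uses (6), (b), (a), and $\alpha L\kappa\le\frac1{40}$. □

### B. Proof of Theorem 1

By orthogonality, Proposition 1, and $\kappa\ge1$,

$$\|\mathbf x\|_K^2=\|J\mathbf x\|_K^2+\|P\mathbf x\|_K^2\le\tfrac{15}{16}R^2=\tfrac{15}{16}\max\{\|\mathbf x\|_K^2,\,C\}.$$

Since $\|\mathbf x\|_K$ is finite, this forces $\|\mathbf x\|_K^2\le C$. The constant $C$ does not depend on $K$, and letting $K\to\infty$ gives (3). □

## V. Conclusions

The linear convergence of **GT-SAGA** follows from a single feedback loop. The error of the iterates bounds the gradient estimator, the estimator bounds the disagreement, and these two bound the error of the average. In an exponentially weighted mean-square norm, the gain around this loop is below one whenever $\alpha\le(1-\lambda)^2/(40L\kappa)$. The factor $M/m$ in [1] comes from averaging each table over its own size. It disappears when the entries are summed, because the table update is then an exact exchange of one point for another.
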